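# Gyroscopic windup in passivity-based integral control for a class of mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity-based integral controller of Chan-Zheng, Muñoz-Arias and Scherpen integrates the momentum, so a loop in joint space can leave a net charge in its integrator. We ask whether tuning can stop this charge from building up. For fully actuated systems with periodic inertia and damping, it cannot if the inertia has a closed geodesic in joint space that is suitably nondegenerate and has nonzero momentum circulation. For every choice of gains, some solution then keeps a bounded configuration while its speed and integrator state diverge. With two or more degrees of freedom, this happens from an open set of initial states for a $C^3$-open and uniformly dense set of inertia matrices. For these systems and integrator gains of bounded condition number, the best radius of attraction, in a weighted sense, is proportional to the bandwidth once the latter is large. We also show that, in this controller structure and with two or more degrees of freedom, a positive definite periodic gain on the velocity integrator suits every periodic inertia if and only if it is constant.

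**Keywords:** closed geodesics, integral action, passivity-based control, port-Hamiltonian, tuning

## I. Introduction

The port-Hamiltonian (pH) description of a mechanical system makes its energy balance explicit, and passivity-based control uses that balance to place and stabilize an equilibrium [2]. Since an unknown load displaces the equilibrium, practical designs include an integrator. The schemes in [3]–[5] introduce it through a change of coordinates that retains the pH form, and [6] avoids the change of coordinates when the inertia is constant.

Chan-Zheng, Muñoz-Arias and Scherpen [1] propose a passivity-based integral control (PBIC) that assigns a constant inertia to the closed loop without canceling the gyroscopic forces. They state global exponential stability under a matrix inequality, which suggests that injecting enough damping suffices. For the systems considered here, that inequality holds on the whole state space only if the inertia is constant, and its failure does not decide stability (Remark 2).

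The integrator of [1] accumulates the momentum $M(q)\dot q$ instead of the velocity $\dot q$. The integral $\int M(q)\,dq$ depends on the path precisely when the gyroscopic matrix of [1] does not vanish identically. A mechanism that runs around a loop may therefore charge its own integrator. We ask whether this process can sustain itself, and whether any tuning prevents it.

The closest negative result we know is due to Zhao, Zhu and Guo [7]. They construct a manipulator that no linear PID controller with scalar gains regulates globally, using circular periodic solutions in the principal case. Our obstruction concerns a model-based controller with arbitrary matrix gains, produces unbounded solutions, and persists under perturbation of the plant. We borrow the high-energy rescaling from work on Mather's acceleration problem [8]–[10]. There the energy comes from an external forcing and the orbits make homoclinic or heteroclinic excursions. Here the system is autonomous and damped, and one closed geodesic suffices.

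For periodic inertia and damping and $n\ge2$ degrees of freedom, our contributions are:

- (i) A condition on the inertia alone under which the PBIC winds up for every tuning, although nothing saturates. It holds on a $C^3$-open and uniformly dense set of inertia matrices.
- (ii) Upper and lower bounds of the same order on the radius of attraction that tuning can achieve for such systems, given a large bandwidth and a bound on the conditioning of the integrator gain.
- (iii) A proof that, in this controller structure, the constant gains are the only positive definite periodic gains on the velocity integrator that suit every inertia.

Section II introduces the closed loop and states the problem. Section III proves (i), and Section IV proves (ii) and (iii). Section V works out an explicit example, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{cond}(B):=\|B\|\|B^{-1}\|$. We write $K\succ0$ ($K\succeq0$) for a symmetric positive definite (semidefinite) matrix, and $e_i$ for the canonical basis vectors. A function of $q\in\mathbb R^n$ is *periodic* if it is smooth and $T$-periodic in each $q_i$; for revolute joints, $T=2\pi$. We write $f\asymp g$ if $f/g$ eventually stays between two positive constants.

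**Caveat:** arguments of functions are dropped when no confusion can arise.

## II. Preliminaries and problem formulation

### A. Description of the system and the controller

As in [1], [12], we write a fully actuated system with a constant matched disturbance $d_m$ as
$$\dot q=M^{-1}p,\qquad \dot p=-\nabla V-\Gamma(q,p)p+G(q)u+d_m,\tag{1}$$
with $q,p\in\mathbb R^n$ and $G$ invertible. Throughout, the inertia $M(q)\succ0$ and the damping $D(q)\succeq0$ are periodic. Here $\Gamma:=\Gamma_0+DM^{-1}$ and
$$\Gamma_0(q,p):=\Big(S_H-\tfrac12\dot M\Big)M^{-1},\qquad (S_H)_{kj}:=\frac12\sum_i\Big(\frac{\partial M_{ki}}{\partial q_j}-\frac{\partial M_{ij}}{\partial q_k}\Big)\dot q_i ,$$
both evaluated at $\dot q=M^{-1}p$.

The matrix $\Gamma_0$ is linear in $p$, and $\Gamma_0p=\nabla_q(\frac12p^\top M^{-1}p)$. For a covector $f(t)$ along a motion, $\dot f+\Gamma_0f$ is its Levi-Civita derivative in the metric $M$. In particular,
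$$\frac{d}{dt}\Big(\tfrac12f^\top M^{-1}f\Big)=f^\top M^{-1}(\dot f+\Gamma_0f).\tag{2}$$

Given a target $q_\star$ and gains $K_p,K_i,K_d,M_d\succ0$, let $\bar q:=q-q_\star$ and $\bar p:=p+K_p\bar q$. The PBIC of [1] is
$$\begin{aligned}Gu&=\nabla V-M_dM^{-1}K_p\bar q-\Gamma K_p\bar q-K_p\dot q-K_dM_d^{-1}\bar p+z,\\ \dot z&=-K_iM_d^{-1}\bar p.\end{aligned}\tag{3}$$
With $\bar z:=z+d_m$, the closed loop is
$$\begin{aligned}\dot{\bar q}&=M^{-1}(\bar p-K_p\bar q),\\ \dot{\bar p}&=-\Gamma_0(q,p)\bar p-A\bar p-CK_p\bar q+\bar z,\\ \dot{\bar z}&=-B\bar p,\end{aligned}\tag{4}$$
where $A:=DM^{-1}+K_dM_d^{-1}$, $B:=K_iM_d^{-1}$ and $C:=M_dM^{-1}$.

By (2), the quantity $\|\bar q\|^2+\bar p^\top M^{-1}\bar p+\|\bar z\|^2$ grows at most exponentially, so all solutions exist for $t\ge0$. We call
$$\kappa:=\max\{1,\|K_p\|,\|M_d\|,\|K_dM_d^{-1}\|,\|B\|^{1/2}\}$$
the *bandwidth* of the tuning.

**Definition 1 (Windup).** A solution of (4) *winds up* if $q(t)$ is bounded while $\|p(t)\|\to\infty$ and $\|z(t)\|\to\infty$. □

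### B. Closed geodesics

For a small constant $w\in\mathbb R^n$, consider
$$Q'=M^{-1}(Q)(P-w),\qquad P'=-\Gamma_0(Q,P-w)P\tag{5}$$
on the level set $P^\top M^{-1}P=1$, which is invariant by (2). For $w=0$, this is the free motion of the mechanism at unit speed. A *closed geodesic* $\gamma$, of length $L$, is the $Q$-component of an $L$-periodic solution with $w=0$. It must close in $\mathbb R^n$, and not merely modulo $T$.

The *multipliers* $\lambda_1,\dots,\lambda_{2n-2}$ of $\gamma$ are the eigenvalues of its linearized return map. If they are simple and different from $1$, the periodic orbit and its multipliers continue smoothly to small $w$, and we set
$$\mu_j:=\nabla_w\log|\lambda_j(w)|\,\big|_{w=0}\in\mathbb R^n .$$

**Definition 2 (Regular and capturing geodesics).** A closed geodesic is *regular* if its multipliers are simple and different from $1$, and $\mu_j\ne0$ whenever $|\lambda_j|=1$. It is *capturing* if, in addition, all $|\lambda_j|=1$ and some $v$ satisfies $\mu_j^\top v<0$ for all $j$. □

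We associate with $\gamma$ its *momentum circulation* $J$ and a matrix $N\succ0$:
$$J:=\oint_\gamma M(q)\,dq\in\mathbb R^n,\qquad N:=\int_0^LM^{-1}(\gamma(s))\,ds .$$
All these objects are independent of the controller. We use three facts about them.

- **(F1)** By Stokes' theorem, $\oint M\,dq$ vanishes on all small circles if and only if $S_H\equiv0$.
- **(F2)** Reversing $\gamma$ changes the sign of $J$ and preserves $N$ and the $\mu_j$. Indeed, (5) is invariant under $(s,P,w)\mapsto(-s,-P,-w)$, so the reversed orbit has multipliers $1/\lambda_j(-w)$.
- **(F3)** A simple multiplier of modulus one keeps modulus one under small Hamiltonian perturbations, because the spectrum of a real symplectic map is invariant under $\lambda\mapsto1/\bar\lambda$.

### C. Problem formulation

Decide whether the gains in (3) can always be chosen to exclude windup. If they cannot, determine how much tuning can achieve and which integrators avoid the obstruction.

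## III. Windup of the PBIC for every tuning

Our main result is the following.

**Theorem 1.** Suppose that $M$ has a regular closed geodesic $\gamma$ with $J\neq0$. Let $K_p,K_i,K_d,M_d\succ0$ and $q_\star,d_m\in\mathbb R^n$ be arbitrary. Then:

- i) Some solution of (4) winds up.
- ii) If $\gamma$ is capturing, all solutions from a nonempty open set of initial states wind up.
- iii) Suppose that $a:=\int_0^L\gamma'^\top AM\gamma'\,ds>0$, as is the case when $K_d$ is a multiple of $M_d$. Then the solutions in i) and ii) can be chosen so that $\|p(t)\|\asymp t$ and $\|z(t)\|\asymp t^2$.

*Proof.* The first four steps are common to the three statements.

*Step 1: normalization and choice of a translate of $\gamma$.* Rescaling $(t,p,\bar z)$ to $(\kappa t,p/\kappa,\bar z/\kappa^2)$ preserves the form of (4). It divides $K_p,A,C$ by $\kappa$ and $B$ by $\kappa^2$. We may thus assume that $\|K_p\|,\|B\|\le1$, and that $A$, $C$ and their derivatives are bounded in terms of $M$ and $D$ alone.

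We shall choose a small $\delta$, then a large $R$, and then a large $z_{\min}$. Constants in $O(\cdot)$ depend only on $M,D,\gamma$ and an upper bound for $\operatorname{cond}(B)$. Those in $O_R(\cdot)$ may also depend on $R$.

Consider the vectors $v$ with $\mu_j^\top v\ne0$ for all multipliers of modulus one. If $\gamma$ is capturing, require $\mu_j^\top v<0$ instead. These vectors form a nonempty open cone, so we can fix a basis of unit vectors in it. There is $\nu>0$ such that $|\mu_j^\top v|\ge4\nu$ for these $j$ and all basis vectors $v$.

Since $N$ is invertible, there is $b>0$ such that every unit vector $h$ satisfies $|h^\top Nv|\ge4b$ for some basis vector $v$. Take $h:=-BJ/\|BJ\|$ and such a $v$. By (F2), we can orient $\gamma$ so that $h^\top Nv\ge4b$. Let $\alpha:=\min\{1,2b/\|N\|\}$. On the convex cone
$$\mathcal K:=\{z:\|z-(h^\top z)h\|\le\alpha\,h^\top z\}$$
we have
$$\|z\|\le2h^\top z,\qquad z^\top Nv\ge2b\,h^\top z.\tag{6}$$

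Let $\ell\in T\mathbb Z^n$ be a lattice point nearest to $q_\star+RK_p^{-1}v$, and put $Q:=q-\ell$. The periodic coefficients are unaffected by this shift, while
$$k:=K_p\bar q=Rv+r+K_pQ,\qquad\|r\|\le T\sqrt n .$$
We treat the constant $r$ as an independent bounded parameter.

*Step 2: the return map at high speed.* Where the right-hand side is positive, define $\sigma>0$ by $\sigma^2:=\bar p^\top M^{-1}\bar p-2\bar z^\top Q$. From (2) and (4),
$$\sigma\dot\sigma=\bar z^\top M^{-1}k-\bar p^\top M^{-1}A\bar p-\bar p^\top M^{-1}Ck+Q^\top B\bar p.\tag{7}$$
Let $\rho:=1/\sigma$, $P:=\rho\bar p$ and $Z:=\rho^2\bar z$, and use the time $ds=\sigma\,dt$. Then $P^\top M^{-1}P-2Z^\top Q=1$ and
$$\begin{aligned}Q'&=M^{-1}(P-\rho k),\\ P'&=-\Gamma_0(Q,P-\rho k)P+Z-\rho AP-\rho\chi P-\rho^2Ck,\\ Z'&=-2\rho\chi Z-\rho^2BP,\\ \rho'&=-\rho^2\chi,\end{aligned}\tag{8}$$
where
$$\chi:=Z^\top M^{-1}k-P^\top M^{-1}AP+\rho\,(Q^\top BP-P^\top M^{-1}Ck).$$
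This system is smooth at $\rho=0$. There $Z$ is constant and $(Q,P)$ follows the Hamiltonian $\frac12P^\top M^{-1}P-Z^\top Q$. In particular, $\gamma$ gives a periodic orbit at $Z=0$, $\rho=0$.

Take as a section a hyperplane in $Q$ through $\gamma(0)$, transverse to $\gamma'(0)$. Let $\xi\in\mathbb R^{2n-2}$ be local coordinates for the point of this hyperplane and the direction of $P$, with $\xi=0$ on $\gamma$. The return map after one lap is defined and smooth for $(\xi,Z)$ in a fixed neighborhood of zero and $\rho$ small depending on $R$. It has the form
$$\begin{aligned}\xi^+&=F_0(\xi,Z)+\rho\big(RF_1(\xi,Z)+F_2(\xi,Z)\big)+O_R(\rho^2),\\ \rho^+&=\frac{\rho}{1+\rho g},\qquad \bar z^+=\bar z+\Delta,\qquad Z^+=\frac{Z+\rho^2\Delta}{(1+\rho g)^2},\end{aligned}\tag{9}$$
where $g:=\int\chi\,ds$ and $\Delta:=-\int BP\,ds$ are integrals over the lap.

The terms of (8) of first order in $\rho$ are affine in $R$. Hence $F_0,F_1,F_2$ do not depend on $R$, and $g$ is affine in $R$ at $\rho=0$. At $Z=0$, the coefficient of $\rho R$ in (8) is $(-M^{-1}v,\Gamma_0(Q,v)P,0,0)$. Therefore $F_0(\xi,0)+\epsilon F_1(\xi,0)$ is the first-order expansion of the return map of (5) with $w=\epsilon v$.

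*Step 3: transverse coordinates.* Since $1$ is not a multiplier, $F_0(\cdot,Z)$ has a fixed point $\xi_0(Z)$, smooth in $Z$, with $\xi_0(0)=0$. Let $\Lambda(Z):=\nabla_\xi F_0(\xi_0(Z),Z)$. We choose
$$\xi_*(Z,\rho):=\xi_0(Z)+\rho\xi_1(Z)+\rho^2\xi_2(Z)$$
so that $\xi=\xi_*(Z,\rho)$ implies $\xi^+=\xi_*(Z^+,\rho^+)+O_R(\rho^3)$. At first order, this requires
$$(I-\Lambda)\xi_1=RF_1+F_2+2g\,(\nabla\xi_0)Z,$$
with the right-hand side evaluated at $(\xi_0(Z),Z,0)$. At second order, it prescribes $(I-\Lambda)\xi_2$ in terms of $\xi_0$ and $\xi_1$. Both equations are solvable because $I-\Lambda$ is invertible.

For $\eta:=\xi-\xi_*(Z,\rho)$, Taylor's formula gives
$$\eta^+=\hat\Lambda\eta+O_R(\|\eta\|^2+\rho^2\|\eta\|+\rho^3),\qquad\hat\Lambda:=\Lambda(Z)+\rho\Lambda_1(Z),\tag{10}$$
with
$$\Lambda_1=\nabla_\xi^2F_0[\xi_1,\cdot]+R\nabla_\xi F_1+\nabla_\xi F_2+2(\nabla\xi_0)Z\,(\nabla_\xi g)^\top .$$
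This matrix is affine in $R$. Thus $\Lambda_1=R\Lambda_v+O(R\|Z\|+1)$, where
$$\Lambda_v:=\big(\nabla_\xi^2F_0[(I-\Lambda)^{-1}F_1,\cdot]+\nabla_\xi F_1\big)\big|_{\xi=0,\,Z=0}.$$
By Step 2, $\Lambda_v$ is the derivative, in the direction $w=v$, of the linearized return map of (5) at its fixed point.

Simple eigenvalues and suitably normalized left eigenvectors depend smoothly on the matrix. Denote those of $\hat\Lambda$ by $\hat\lambda_j$ and $l_j$, choosing them compatibly with complex conjugation. If $|\lambda_j|=1$, the corresponding eigenvalue of $\Lambda(Z)$ has modulus one by (F3). Hence
$$\log|\hat\lambda_j|=\rho\big(R\mu_j^\top v+O(R\|Z\|+1)\big)+O_R(\rho^2).\tag{11}$$
Define $Y_j:=\rho^{-3/2}l_j\eta$. The vector $Y$ ranges over a real vector space of dimension $2n-2$, and $(Y,\bar z,\rho)$ are coordinates on the section for $\rho>0$.

*Step 4: estimates over one lap.* Put $\zeta:=h^\top Z=\rho^2h^\top\bar z$, and consider the region
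$$\mathcal R:=\{\max_j|Y_j|\le1\}\times\mathcal R_0,$$
$$\mathcal R_0:=\{(\bar z,\rho):\ \bar z\in\mathcal K,\ h^\top\bar z\ge z_{\min},\ \rho>0,\ \zeta\le\delta\}.$$
On $\mathcal R$ we have $\|Z\|\le2\delta$ and $\rho\le(\delta/z_{\min})^{1/2}$. Since $z_{\min}$ is chosen last, any term $O_R(\rho^{1/2})$ can be made smaller than $\delta$. In particular, $(Q,P)$ stays within $O(\delta)$ of the periodic orbit during the lap. Consequently,
$$\Delta=\|BJ\|\,(h+O(\delta)),\qquad g=RZ^\top(Nv+O(\delta))+O(1).$$
For small $\delta$, this and (6) give
$$\Delta\in\mathcal K,\qquad \tfrac12\|BJ\|\le h^\top\Delta\le2\|BJ\|,\tag{12}$$
$$g\ge bR\zeta-O(1),\qquad |g|=O(R\delta+1).\tag{13}$$

We claim that $(\bar z^+,\rho^+)\in\mathcal R_0$. The conditions on $\bar z^+$ follow from $\Delta\in\mathcal K$. If $\zeta\le\delta/2$, then $\zeta^+\le\delta/2+O_R(\rho)\le\delta$. If $\zeta\ge\delta/2$, then $g\ge1$ for large $R$, so
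$$\zeta^+\le\frac{\zeta+O(\rho^2)}{(1+\rho)^2}\le\zeta .$$
This proves the claim.

By (9) and (13), one lap changes $\hat\Lambda$, and hence $l_j$, by $O(\rho(R\delta+1))$. The factor $(\rho/\rho^+)^{3/2}$ differs from $1$ by the same order. Since $\|\eta\|=O(\rho^{3/2})$, the remainder in (10) is $O_R(\rho^3)$. Therefore
$$Y_j^+=\hat\lambda_jY_j+\varepsilon_j,\qquad|\varepsilon_j|\le O(\rho(R\delta+1))+O_R(\rho^{3/2})\le\nu R\rho.\tag{14}$$
Moreover, each index $j$ satisfies one of the following throughout $\mathcal R$:
$$|\hat\lambda_j|\le1-2\nu R\rho\ \ \text{(stable)},\qquad|\hat\lambda_j|\ge1+2\nu R\rho\ \ \text{(unstable)}.\tag{15}$$
For $|\lambda_j|=1$, this follows from (11), and the sign of $\mu_j^\top v$ decides the type. For $|\lambda_j|\neq1$, it follows by continuity. By (14) and (15), every stable index satisfies $|Y_j^+|\le1$.

*To prove i)*, we construct an orbit that remains in $\mathcal R$. Let $\mathcal U$ be the set of sequences $(U_m)_{m\ge0}$ of values of the unstable coordinates, with all $|U_{m,j}|\le1$. It is convex and compact in the product topology.

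Given $U\in\mathcal U$, start with zero stable coordinates and
$$\bar z_0=z_{\min}h,\qquad\rho_0^2=\delta/z_{\min}.\tag{16}$$
At step $m$, set the unstable coordinates equal to $U_m$ and update the remaining coordinates by the return map. By Step 4, all the resulting points lie in $\mathcal R$. Let $\hat\lambda_{m,j}$ and $\varepsilon_{m,j}$ be the quantities in (14) at the $m$-th point, and define
$$(\mathcal TU)_{m,j}:=\frac{U_{m+1,j}-\varepsilon_{m,j}}{\hat\lambda_{m,j}}.$$
By (14) and (15), $\mathcal T$ maps $\mathcal U$ into itself. It is continuous, because each entry depends continuously on finitely many entries of $U$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. A fixed point of $\mathcal T$ is a true orbit of the return map in $\mathcal R$.

Along any orbit in $\mathcal R$, (12) gives $h^\top\bar z_m\asymp m$. Then $\zeta_m\le\delta$ forces $\rho_m\to0$. Within a lap, $Q$ remains near $\gamma$, $\bar z$ changes by $O(1)$, and $\rho$ changes by a factor $1+O_R(\rho)$. Since there is no finite escape time, the return times $t_m$ tend to infinity. Thus the solution winds up.

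*To prove ii)*, note that all indices are stable when $\gamma$ is capturing. Then $\mathcal R$ is forward invariant, and all its orbits wind up. It has nonempty interior in a section transverse to the flow, so the solutions through its interior fill an open set.

*To prove iii)*, observe that a lap stays within $O_R(\zeta+\rho)$ of the periodic orbit, so $g=-a+O_R(\zeta+\rho)$. Hence there is $\zeta_*>0$ such that, for large $m$, $\zeta_m\le\zeta_*$ implies $g_m<0$. In that case both $\rho$ and $h^\top\bar z$ increase, so $\zeta_{m+1}>\zeta_m$. In all cases, $\zeta_{m+1}\ge\zeta_m/2$. It follows that $\inf_m\zeta_m>0$, and therefore
$$\rho_m^{-2}\asymp h^\top\bar z_m\asymp m .$$
Finally, $t_{m+1}-t_m\asymp\rho_m\asymp m^{-1/2}$ gives $t_m\asymp m^{1/2}$, which yields both rates. ∎

**Remark 1.** Each lap adds approximately $-BJ$ to the integrator. By (7), the integrator in turn supplies the power $\bar z^\top M^{-1}K_p\bar q$, whose average is positive on the chosen translate of $\gamma$. Stronger damping is offset by a more distant translate. The initial value $\bar z_0$ can also be produced by the load alone, with $z(0)=0$ and $d_m=\bar z_0$. □

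**Remark 2.** The condition in [1, Theorem 1] is
$$\tfrac12(\Gamma M_d+M_d\Gamma^\top)+K_d\succeq0.\tag{17}$$
Suppose it holds for all $(q,p)$. Since $\Gamma_0$ is linear in $p$, we get $\Gamma_0M_d+M_d\Gamma_0^\top\equiv0$. The Levi-Civita connection of $M$ then preserves the constant metric $M_d$. Being torsion-free, it is the Levi-Civita connection of $M_d$, so its Christoffel symbols vanish and $M$ is constant. Theorem 1 is therefore consistent with the sufficiency of (17).

The necessity argument in [1] concerns only the monotonicity of one Lyapunov candidate, and (17) is not necessary for stability. For $n=1$ and constant $D$, write (4) in the variables $(\bar q,M^{-1/2}\bar p,\bar z)$. It takes a linear form whose matrix depends only on the value of $M(q)$ and is Hurwitz for each fixed value. A quadratic Lyapunov function then gives global exponential stability for all $M$ uniformly close to a given constant. □

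No such robustness exists for $n\ge2$. Let $\mathcal W$ be the set of periodic inertia matrices that have a capturing closed geodesic with $J\ne0$.

**Theorem 2.** Let $n\ge2$. Then:

- i) Let $M_0$ be a periodic inertia and $\gamma$ a circle of diameter less than $T$. There are periodic inertia matrices, equal to $M_0$ on $\gamma$ and arbitrarily close to $M_0$ in the uniform norm, for which $\gamma$ is a capturing closed geodesic. The same holds with "capturing" replaced by "regular, with no multiplier of modulus one".
- ii) For each period $T$, the set $\mathcal W$ is open in the $C^3$ norm and dense in the uniform norm.
- iii) If the period is allowed to grow, every constant inertia is a limit of elements of $\mathcal W$, uniformly together with any finite number of derivatives.

*Proof.* To prove i), parametrize $\gamma$ by $M_0$-arclength and choose a smooth periodic $M_0$-orthonormal normal frame $n_1(s),\dots,n_{n-1}(s)$. Fix a unit vector $v$ and a number $\beta$. In a thin tube around $\gamma$, introduce coordinates $(s,y)$ and a metric by
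$$q=\gamma(s)+\sum_jy_jn_j(s)+\frac\beta2\|y\|^2v,\qquad\Big(1-\sum_j\omega_jy_j^2\Big)ds^2+\|dy\|^2 .$$
This metric equals $M_0$ on $\gamma$. Glue it to $M_0$ with a cutoff supported in the tube, and repeat periodically. For fixed $\beta$ and $\omega_j$, the uniform distance to $M_0$ tends to zero with the width of the tube.

The curve $y=0$ is a geodesic with transverse linearization $y_j''=-\omega_jy_j$. Distinct negative $\omega_j$ give simple multipliers off the unit circle, which settles the second assertion. Distinct $\omega_j\in(0,\pi^2/L^2)$ give simple nonreal multipliers on the unit circle.

In the latter case it remains to compute $\mu_j^\top v$. Replace $w$ in (5) by $\epsilon\nabla\phi(Q)$ for a function $\phi$. The resulting system does not depend on the coordinates, and the derivative of $\log|\lambda_j|$ at $\epsilon=0$ is linear in $\phi$. For $\phi=\frac12\|y\|^2$, the orbit $y=0$ persists and has transverse linearization
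$$y_j'=P_j-\epsilon y_j,\qquad P_j'=-\omega_jy_j .$$
Its multipliers have modulus $e^{-\epsilon L/2}$ for small $\epsilon$. Now $v^\top q=\phi_0(s,y)+\frac\beta2\|y\|^2$, with $\phi_0$ independent of $\beta$. Hence $\mu_j^\top v=c_j-\beta L/2$, with $c_j$ independent of $\beta$. For large $\beta$, the geodesic is capturing.

To prove ii), note that a closed geodesic without the multiplier $1$ persists under $C^3$-small changes of $M$. Its circulation, its simple multipliers and the $\mu_j$ vary continuously. Together with (F3), this gives openness.

For density, we may assume that $S_H\not\equiv0$ for $M_0$, after adding $\epsilon\sin(2\pi q_2/T)\,e_1e_1^\top$ if necessary. By (F1), some small circle has nonzero circulation. Apply i) to this circle, which leaves the circulation unchanged.

To prove iii), take $M\in\mathcal W$ uniformly close to the given constant and consider $M(\epsilon q)$. If $(Q(s),P(s))$ solves (5) for $M$, then $(Q(\epsilon s)/\epsilon,P(\epsilon s))$ solves it for $M(\epsilon q)$. Hence $M(\epsilon q)\in\mathcal W$, and its derivatives tend to zero with $\epsilon$. ∎

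**Remark 3.** By Nash's theorem [13], every compact smooth Riemannian manifold embeds isometrically in a Euclidean space. Each periodic inertia is therefore that of finitely many unit masses whose displacements are periodic functions of $q$, as in an ideal cam mechanism. However, Theorem 1 does not cover an inertia that is exactly independent of one coordinate, as for a serial arm on a fixed base. Translation in that coordinate produces the multiplier $1$. □

## IV. Tuning limits and admissible integrators

Although tuning cannot remove the windup, it can move it away from the equilibrium. Let $r_\star$ be the supremum of the $r\ge0$ such that every solution of (4) with
$$\max\{\|K_p\bar q(0)\|,\ \|\bar p(0)\|,\ \|\bar z(0)\|^{1/2}\}\le r$$
converges to the origin.

**Theorem 3.** For a given system (1):

- i) There are $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, the gains $K_p=M_d=I$, $K_d=\kappa I$, $K_i=\kappa^2I$ have bandwidth $\kappa$ and give $r_\star\ge c\kappa$.
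- ii) Suppose that $M$ has a regular closed geodesic with $J\neq0$. For each $\vartheta\ge1$, there is $c_\vartheta$ such that every tuning with $\operatorname{cond}(K_iM_d^{-1})\le\vartheta$ and bandwidth $\kappa$ gives $r_\star\le c_\vartheta\kappa$.

*Proof.* To prove i), we localize the Lyapunov argument of [1]. Choose $c_0,c_1>0$ with $\|\Gamma(q,p)\|\le c_0+c_1\|p\|$, and set $c:=\min\{1,1/(9c_1)\}$ and $\kappa_0:=\max\{1,3c_0\}$. The function $\bar H:=\frac12(\|\bar q\|^2+\|\bar p\|^2+\|\bar z\|^2/\kappa^2)$ satisfies
$$\dot{\bar H}=-\bar q^\top M^{-1}\bar q-\bar p^\top(\Gamma+\kappa I)\bar p .$$
The initial states with $r=c\kappa$ have $\bar H\le\frac32c^2\kappa^2$. Where $\bar H\le2c^2\kappa^2$, we have $\|p\|\le2\bar H^{1/2}\le3c\kappa$, and hence $\|\Gamma\|\le2\kappa/3$. So $\bar H$ does not increase, and LaSalle's principle gives convergence to the origin.

To prove ii), note that $\delta$, $R$ and $z_{\min}$ in the proof of Theorem 1 depend only on $M,D,\gamma$ and $\vartheta$. By (16), the same is true of bounds on $\|K_p\bar q\|$, $\|\bar p\|$ and $\|\bar z\|^{1/2}$ at the initial point of the winding solution. Undoing the normalization of Step 1 multiplies each of these quantities by $\kappa$. ∎

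**Remark 4.** For the gains in i), condition (17) holds for momenta up to a fixed multiple of $\kappa$. Under the hypotheses of ii), no tuning improves on this order of magnitude for $r_\star$. □

We next change the signal that is integrated. Consider
$$\dot z=-W(q)M^{-1}\bar p=-W(q)\big(\dot q+M^{-1}K_p\bar q\big),\tag{18}$$
with a gain $W(q)$ that may be scheduled on the configuration. The closed loop is (4) with $B=WM^{-1}$. We now regard $K_p\succ0$ and arbitrary periodic matrices $A(q),C(q)$ as design parameters. They are realized by modifying the corresponding terms in (3).

**Theorem 4.** Let $n\ge2$, and let $W(q)\succ0$ be periodic. Then:

- i) If $W$ is constant, the choice $A=(D+K_d)M^{-1}$, $C=I$ makes the origin globally asymptotically stable for every periodic $M$ and all $K_p,K_d\succ0$.
- ii) If $W$ is not constant, there is a periodic $M$ for which the closed loop has an unbounded solution with bounded $q$, whatever $K_p,A,C,q_\star$ and $d_m$ are.

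*Proof.* Statement i) is the classical passivity argument of Slotine and Li [11] in momentum variables (see also [4], [12]), and we include it for completeness. By (2), the derivative of $\frac12(\bar p^\top M^{-1}\bar p+\bar q^\top K_p\bar q+\bar z^\top W^{-1}\bar z)$ is
$$-\bar q^\top K_pM^{-1}K_p\bar q-\bar p^\top M^{-1}(D+K_d)M^{-1}\bar p,$$
and LaSalle's principle applies.

To prove ii), we reuse the proof of Theorem 1, now letting the constants depend on the design. We work with a regular geodesic that has no multiplier of modulus one, so that any unit vector $v$ is allowed. Apart from the boundedness of $\Delta$, the construction of an orbit in $\mathcal R$ used the circulation only to obtain
$$h^\top Nv>0\qquad\text{and}\qquad\Delta\in\mathcal K.\tag{19}$$

*Case 1: $\oint_\gamma W\,dq\ne0$ for some small circle $\gamma$.* By Theorem 2 i), choose $M$ so that $\gamma$ is a geodesic of the above kind. Then $\Delta=-\oint_\gamma W\,dq+O(\delta)$, and the proof applies with $\oint_\gamma W\,dq$ in place of $BJ$.

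*Case 2: all these integrals vanish.* Then $W$ is the Jacobian of a map $\Phi:\mathbb R^n\to\mathbb R^n$. Choose nearby points $q_+,q_-$ at which $W$ takes different values $W_+,W_-$, and a small circle $\gamma(\theta)$ through them. Since $n\ge2$, there are linearly independent $f_1,f_2$ with $f_1^\top(W_+-W_-)f_2<0$. Choose a unit vector $v$ with $v^\top f_1>0$ and $v^\top f_2=0$.

For small $\epsilon>0$, the vectors $f_\pm:=\epsilon f_1\pm f_2$ satisfy $v^\top f_\pm>0$ and
$$(f_++f_-)^\top(W_+f_++W_-f_-)=2\epsilon f_1^\top(W_+-W_-)f_2+O(\epsilon^2)<0 .$$
The matrices $N_\pm:=f_\pm f_\pm^\top/(v^\top f_\pm)+I-vv^\top$ are positive definite and satisfy $N_\pm v=f_\pm$. Approximating point masses $N_\pm$ at $q_\pm$, we obtain a smooth $\Theta(\theta)\succ0$ on the circle with
$$\Big(\oint\Theta v\,d\theta\Big)^{\!\top}\oint W\Theta v\,d\theta<0.\tag{20}$$

On the circle, set $M:=(\gamma_\theta^\top\Theta^{-1}\gamma_\theta)\,\Theta^{-1}$, where $\gamma_\theta:=d\gamma/d\theta$. Then $M^{-1}ds=\Theta\,d\theta$. Extend $M$ to a periodic inertia, and use Theorem 2 i) to make $\gamma$ a geodesic of the above kind. By (20), the vector $h_1:=-\int_0^LWM^{-1}v\,ds$ satisfies $h_1^\top Nv>0$. Put $h:=h_1/\|h_1\|$.

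Now carry out the proof with $\hat z:=\bar z+\Phi(Q)$ in place of $\bar z$. It satisfies $\dot{\hat z}=-Bk$. In (8) and in $\chi$, this replaces $Ck$ by $Ck+\Phi$ and $BP$ by $\rho Bk$. The terms of (8) of orders zero and one in $\rho$ are unchanged, while
$$\Delta=-\int\rho Bk\,ds=\rho R\,\big(h_1+O(\delta+1/R)\big).$$
Thus (19) holds, and there is an orbit in $\mathcal R$. If $\rho_m$ were bounded away from zero, then $h^\top\hat z_m\to\infty$, contradicting $\rho_m^2h^\top\hat z_m\le\delta$. Hence $\bar p$ is unbounded, while $Q$ stays near $\gamma$. ∎

## V. Example

We give an element of $\mathcal W$ with $n=2$ whose entries are trigonometric polynomials. Define
$$X_1:=2\sin q_1,\qquad X_2:=4\sin q_2+X_1^2,$$
$$y:=X_1^2+X_2^2-1,\qquad\psi:=X_1\nabla X_2-X_2\nabla X_1,$$
and let
$$M(q):=\nabla y\,\nabla y^\top+(1-y)^2\psi\psi^\top+y^4I.\tag{21}$$
This matrix is clearly positive definite where $y\ne0$. Where $y=0$, we have $|\sin q_1|,|\sin q_2|\le\frac12$, so $q\mapsto X$ is a local diffeomorphism and $\nabla y,\psi$ are independent. Hence $M\succ0$ everywhere.

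Let $\gamma$ be the curve $y=0$ in $(-\pi/2,\pi/2)^2$. Writing $X=\sqrt{1+y}\,(\cos\theta,\sin\theta)$, the metric near $\gamma$ becomes
$$dy^2+(1-y^2)^2d\theta^2+O(y^4).$$
So $\gamma$ is a closed geodesic of length $2\pi$, with transverse linearization $y''=-2y$ and multipliers $e^{\pm2\pi i\sqrt2}$. Its momentum is $\psi$, whose first entry is $2\cos q_1\,(2X_1^2-X_2)$. Therefore
$$e_1^\top J=2\int_0^{2\pi}\cos^2\theta\,\sqrt{4-\cos^2\theta}\;d\theta>0 .$$

It remains to compute $\mu_1=\mu_2$. The divergence of (5) on $\mathbb R^4$ is
$$-\operatorname{div}(M^{-1}w)+\operatorname{tr}\Gamma_0(Q,w)=-\mathcal L(w^\top Q),$$
where $\mathcal L$ is the Laplace–Beltrami operator of $M$. The flow direction and the first integral each contribute an eigenvalue $1$ to the monodromy matrix. Liouville's formula thus gives
$$\mu_1^\top w=-\tfrac12\oint_\gamma\mathcal L(w^\top q)\,ds .$$
On $\gamma$ we have $\mathcal L=\partial_y^2+\partial_\theta^2$. Hence $\mu_1^\top e_2=-\frac12f''(1)$, where
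$$f(\tau):=\int_0^{2\pi}\arcsin\frac{\sqrt\tau\sin\theta-\tau\cos^2\theta}{4}\,d\theta .$$

The series of $\arcsin$ has only odd powers, with positive coefficients, and only even powers of $\sin\theta$ survive integration. So, for $\sqrt\tau+\tau<4$, $f$ is a convergent power series in $\tau$ with nonpositive coefficients, and its coefficient of $\tau^2$ is negative. Thus $f''(1)<0$, and $\gamma$ is capturing with $v=-e_2$.

By Theorems 1 and 2, every tuning of the PBIC winds up from an open set of initial states, both for (21) and for every $2\pi$-periodic inertia sufficiently $C^3$-close to it.

## VI. Conclusions and future work

Gyroscopic forces make the integral of the momentum depend on the path. For periodic inertia and damping, one regular closed geodesic with nonzero circulation turns this dependence into a windup that no tuning of the PBIC removes. Raising the bandwidth enlarges the radius of attraction only proportionally, as long as the conditioning of the integrator gain stays bounded. Integrating $M^{-1}\bar p$ instead allows global asymptotic stabilization of every such system and, for $n\ge2$, a periodic positive definite gain achieves this only if it is constant.

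Two questions remain open. The first is whether serial arms on a fixed base, whose closed geodesics are degenerate, can also wind up. The second is whether a constant load can trigger windup in a system that starts at rest at its target.
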